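# Catastrophic Overfitting of Minimum-Norm ReLU Networks in Dimension Two

Claude

*Autonomous unpublished manuscript*

## Abstract

A two-layer ReLU network of minimum weight norm that interpolates $n$ noisy labels on an interval has bounded $L^p$ error for $p<2$ and diverging error for $p\ge2$. We study the multivariate problem in dimension two. For planar inputs, we prove that the squared error is at least of order $\log n$. This holds for all interpolants whose norm is within a constant factor of the minimum, and for near-minimizers of the regularized loss with weight decay $\lambda\le n^{-5/4-a}$, $a>0$. For bias-free networks on the two-dimensional sphere, we prove that the minimum-norm interpolant has $L^p$ error at least of order $\sqrt{\log n}$ for every $p>1$. The proofs measure prediction variation on cells containing two nearby inputs. For $p<2$ they also show that every interpolant with bounded error misses the minimum norm by a fixed factor.

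## 1 Introduction

An interpolating method overfits *benignly* if its excess risk tends to zero, in a *tempered* way if the risk stays bounded, and *catastrophically* if it diverges [10]. In fixed dimension, many kernel and Sobolev interpolants are known not to be benign [3, 7, 13]. Neural networks of minimum weight norm, which arise in the limit of vanishing weight decay, are harder to analyze because they depend nonlinearly on the labels.

Joshi, Vardi and Srebro [6] settled regression with univariate inputs, and presented this as a first step toward the multivariate case. Kornowski, Yehudai and Shamir [8] treated classification in dimension one and in dimension much larger than the sample size, with experiments in between. The univariate proofs describe the interpolant between consecutive inputs. In two dimensions each neuron bends the function along a whole line, and no such local description is known. We therefore ask:

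*Does a second input dimension make overfitting tempered under the square loss?*

In dimension one, divergence comes from rare spikes next to nearly coincident inputs, and the $L^p$ error is bounded for $p<2$ [6]. This suggests a further question:

*When the square loss diverges, are weaker losses still safe?*

A related approach is that of Wang, Kevrekidis and Belkin [15]. They partition the input space into cells adapted to the sample, isolate the variation of the prediction within cells, and use homogeneity to control that variation through weight decay. We use their error decomposition to interpret our lower bounds (Section 3.1); none of their theorems is needed. Noise forces a steep slope in a cell with two nearby inputs, and weight decay prevents the network from confining that slope to a small part of the cell. Both answers are negative.

- **Cost of interpolation.** Noisy labels can be interpolated with squared weight norm $O(n^{5/4}\sqrt{\log n})$ (Theorem 1).
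- **Square loss in the plane.** Every network that nearly fits the data obeys a tradeoff between norm and error (Theorem 2). In the model of [6] with two inputs, the squared error is therefore $\Omega(\log n)$ (Corollary 1).
- **Every $p>1$ on the sphere.** The $L^p$ error of the minimum-norm bias-free network is $\Omega(\sqrt{\log n})$ (Theorem 3).

To our knowledge, these are the first diverging lower bounds for minimum-norm networks with multivariate inputs of fixed dimension. The ridge representation and the role of $H^{5/2}$ come from [11, 12]. Splitting the sign of a Gaussian into a linear part and a remainder follows Rietz [14]. That $\ell_1$ interpolation can be much worse than $\ell_2$ interpolation is known for Gaussian linear regression [4].

**Notations.** Norms $\|\cdot\|_p$ of functions of the input refer to the input distribution. The sphere $\mathbb S^2$ carries its uniform probability measure, and $\|\mu\|$ is the total variation of a measure. We write $\lesssim$ and $\asymp$ for comparisons up to constants, and $O_P,o_P$ for orders in probability.

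## 2 Optimization Theory

This section specifies the model and bounds the cost of fitting the noise.

### 2.1 Setting

We consider networks of unrestricted width,
$$f(x)=\sum_k a_k(w_k\cdot x+b_k)_++v\cdot x+v_0,\qquad \theta=(a_k,w_k,b_k)_k.$$
As in [6], the skip connection $(v,v_0)$ is not penalized. Put
$$\mathcal L=\frac1{2n}\sum_{i=1}^n(f(x_i)-y_i)^2,\qquad \mathcal L_\lambda=\mathcal L+\frac\lambda2\|\theta\|^2.$$
By homogeneity, the minimum of $\frac12\|\theta\|^2$ over rescalings of the neurons is $\sum_k|a_k|\,|(w_k,b_k)|$. Let $\|f\|_V$ be the infimum of this cost over representations of $f$ on the input domain, where integrals over neurons are also allowed. Let $R_n$ be the least cost of an interpolant. By Carathéodory's theorem, a finite network attains it.

The inputs are i.i.d. and $y_i=g(x_i)+\xi_i$, where $\|g\|_V<\infty$. The noise is i.i.d., independent of the inputs, with mean zero and variance $\sigma^2\in(0,\infty)$.

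**Assumption 1 (Plane).** The domain is the unit disc. The input density is bounded, and is bounded away from zero on some square $Q$.

**Assumption 2 (Sphere).** The inputs are uniform on $\mathbb S^2\subset\mathbb R^3$, the networks have $b_k=v_0=0$, and the noise is Gaussian.

The map $x\mapsto(x,1)/|(x,1)|$ turns planar networks into bias-free networks with the same weights. The second setting is thus a version of the first without boundary.

### 2.2 The cost of interpolation

**Theorem 1.** Suppose Assumption 1 or 2 holds, and fix $\varepsilon>0$ and $1\le p<2$. There is $C$ such that, for large $n$, with probability at least $1-\varepsilon$ some interpolant satisfies
$$\|f\|_V\le Cn^{5/4}\sqrt{\log n},\qquad \|f-g\|_p\le C.$$

Two inputs at distance $r$ require a slope of order $1/r$. The logarithm comes from the divergence of $\int r^{-2}\,r\,dr$. The second bound shows that this norm estimate alone cannot force a large error when $p<2$.

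## 3 Generalization Theory

We first identify the term responsible for divergence, and then bound it from below.

### 3.1 Error decomposition

Following [15], let $\bar f$ and $\bar y$ equal $f(x_i)$ and $y_i$ on the Voronoi cell of $x_i$. Then
$$\big|\,\|f-g\|_p-\|f-\bar f\|_p\,\big|\le\|\bar f-\bar y\|_p+\|\bar y-g\|_p.$$
The optimization error $\|\bar f-\bar y\|_p$ vanishes for an interpolant. The data error $\|\bar y-g\|_p$ is $O_P(1)$ for $p\le2$. Overfitting is therefore catastrophic exactly when the prediction variation $\|f-\bar f\|_p$ diverges.

### 3.2 Prediction variation under the square loss

**Theorem 2.** Suppose Assumption 1 holds, and fix $\varepsilon>0$ and $0<\beta\le1/6$. There is $C$ such that, for large $n$ and each $0<\delta\le n^{-1/2}$, with probability at least $1-\varepsilon$ every network with $\mathcal L\le n^{-2\beta}$ satisfies
$$n\sqrt{\log n}\le C\big(\delta^{1/2}\|f\|_V+\delta^{-2}\|f-g\|_2\big).\tag{1}$$

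The left side is the size of the slopes forced by the labels. The first term on the right bounds what scales finer than $\delta$ can supply. Coarser scales must supply the rest, and they show up in the error.

**Corollary 1.** Suppose Assumption 1 holds, and fix $A\ge1$ and $a,\varepsilon>0$. There is $c>0$ such that, for large $n$, with probability at least $1-\varepsilon$,
$$\|f-g\|_2^2\ge c\log n$$
holds for both of the following:

1. every interpolant with $\|f\|_V\le AR_n$;
2. every network with $\mathcal L_\lambda\le A\inf\mathcal L_\lambda$ for some $0<\lambda\le n^{-5/4-a}$.

### 3.3 Prediction variation under weaker losses

**Theorem 3.** There is an absolute constant $c_*>0$ with the following property. Suppose Assumption 2 holds, and fix $p>1$ and $\varepsilon>0$. There is $c>0$ such that, for large $n$, with probability at least $1-\varepsilon$ every interpolant with $\|f\|_V\le(1+c_*)R_n$ satisfies
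$$\|f-g\|_p\ge c\,\sigma\sqrt{\log n}.$$

The proof compares leading constants. Among interpolants with small $L^p$ error, an asymptotically cheapest one is a sum of local corrections at close pairs. Its neuron weights form a Gaussian field. Adding bumps of height $\sqrt{\log n}$ in the gaps between inputs lowers the $L^1$ norm of this field by a fixed fraction and changes no training prediction. Norm minimization therefore prefers a large error.

## 4 Discussions

Corollary 1 settles the type of overfitting for planar inputs under the square loss. Theorem 3 shows that the bounded error for $1<p<2$ found in [6] can fail in dimension two.

We prove no matching upper bounds on the error. We also do not settle $p=1$, or $p<2$ on a bounded planar domain, where the network is unconstrained outside the domain. The results concern near-minimizers and apply to gradient descent only when it reaches one.

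# Appendix

## A Optimization

### A.1 Ridge densities

For a Schwartz function $F$ on $\mathbb R^2$, define $U_F$ on $\mathbb S^1\times\mathbb R$ by its Fourier transform in $b$:
$$\widehat{U_F}(\nu,\tau)=-|\tau|^3\hat F(\tau\nu)/(8\pi).$$
Fourier inversion in polar coordinates gives
$$F(y)=\iint U_F(\nu,b)\,|\nu\cdot y-b|\,db\,d\nu,\qquad \|U_F\|_2=c\|F\|_{\dot H^{5/2}}.\tag{2}$$
We have $|t|=2t_+-t$, and neurons with $|b|>1$ are affine on the unit disc. Hence $\|F\|_V\lesssim\|U_F\|_2$.

Suppose $F$ is supported in the unit disc and $\|F\|_{C^{10}}\le B$. Then $\partial_\tau^4\widehat{U_F}$ is a measure of mass $O(B)$, so $|U_F|\lesssim B(1+|b|)^{-4}$. For $r\le1$, call $F(\cdot/r)$ a *bump of radius $r$ and size $B$*. Its density $U=r^{-2}U_F(\nu,b/r)$ satisfies
$$\|U\|_1\lesssim B/r,\qquad\|U\|_2^2\lesssim B^2/r^3.\tag{3}$$

On the sphere, put $T\mu(x)=\int|w\cdot x|\,\mu(dw)$. Networks are the functions $T\mu+v\cdot x$, with cost $2\|\mu\|$. Since $T\mu$ is even, we identify antipodal points in all distances $d(\cdot,\cdot)$ and balls.

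The *chart* at $x$ sends $x'$ to $y=x'/(x\cdot x')-x\in x^\perp$. The *lift* of $F\in C_c^\infty$ is the function $x'\mapsto|x\cdot x'|F(y)$. In the coordinates $w=(\nu-bx)/\sqrt{1+b^2}$ we have $dw=(1+b^2)^{-3/2}db\,d\nu/(4\pi)$. By (2), the lift is $Tu$ with
$$u(w)=4\pi(1+b^2)^2U_F(\nu,b).\tag{4}$$
For a bump this gives $|u(w)|\lesssim Br^2(r+|w\cdot x|)^{-4}$. Thus (3) also holds on the sphere.

### A.2 Proof of Theorem 1

Let $h\asymp n^{-1/2}$. Use coordinates centered at $x_i$, or the chart at $x_i$ on the sphere. Let $z$ be the nearest other input. Let $r_{i1}\le r_{i2}$ be the distances to the two nearest other inputs, both capped at $h$. Fix a smooth $\chi$ supported in the open unit disc with $\chi(0)=1$, and put
$$\psi_i(y)=\chi(y/r_{i2})\,(1-y\cdot z/|z|^2),$$
lifted in the spherical case. This function equals $1$ at $x_i$ and $0$ at all other inputs. It is a bump of size $O(r_{i2}/r_{i1})$, so its density has squared $L^2$ norm $O(r_{i1}^{-2}r_{i2}^{-1})$.

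With probability $1-o(1)$, all distances between inputs exceed $n^{-2}$. Let $d_j$ denote the distances from $x_i$ that are smaller than $h$. Then
$$r_{i1}^{-2}r_{i2}^{-1}\le h^{-3}+\sum_jd_j^{-2}\Big(h^{-1}+\sum_{k\ne j}d_k^{-1}\Big).\tag{5}$$
On the above event, the right side has expectation $O(n^{3/2}\log n)$. The noise is independent and centered, so the density of $\sum_i\xi_i\psi_i$ has squared $L^2$ norm $O_P(n^{5/2}\log n)$. This proves the norm bound for $f=g+\sum_i\xi_i\psi_i$.

For $p<2$, the von Bahr–Esseen inequality gives $\mathbb E\|f-g\|_p^p\lesssim nh^2\,\mathbb E(h/r_{11})^p\lesssim1$. ∎

## B Generalization

### B.1 The square loss

**Proof of Theorem 2.** Put $h=n^{-1/2}$, $D=n^2\log n$ and $E=\|f-g\|_2$. Fix $\chi\in C_c^\infty(Q)$ equal to $1$ on a smaller square $Q'$. Let $F=\chi\cdot(f-g)$, so that $\|F\|_{L^2(\mathbb R^2)}\lesssim E$.

**Step 1: cellwise variation.** Take a Poisson number of the inputs, with mean $n/2$, and thin them. With probability $1-o(1)$ this gives a subsample that is a Poisson process of intensity $cn$ on $Q'$. Partition $Q'$ into squares of side comparable to $h$. Keep the cells that contain exactly two points $x_j,x_j'$ of the subsample, at distance $r_j\ge n^{-\beta}h$. Define
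$$\ell(H)=\sum_j\operatorname{sign}(\xi_j-\xi_j')\,r_j^{-2}\big(H(x_j)-H(x_j')\big).$$
The cells are independent, $\mathbb E\sum r_j^{-2}\asymp D$, and $\mathbb E\sum r_j^{-4}\lesssim n^{3+2\beta}=o(D^2)$. By the Chebyshev and Cauchy–Schwarz inequalities, with probability $1-o(1)$,
$$\ell(F)\ge\sum_j|\xi_j-\xi_j'|r_j^{-2}-2\Big(n\mathcal L\sum_jr_j^{-4}\Big)^{1/2}\ge cD.\tag{6}$$

**Step 2: separating scales.** Take a smooth Littlewood–Paley decomposition $F=F_{\rm low}+\sum_{k\ge0}F_k$. Here $F_{\rm low}$ has frequencies $O(1/\delta)$, and $F_k$ has frequencies comparable to $1/\delta_k$, where $\delta_k=2^{-k}\delta$. The series converges uniformly because $F$ is Lipschitz. The Bernstein and Plancherel–Pólya inequalities give
$$|\ell(F_{\rm low})|\le\Big(\sum_jr_j^{-2}\Big)^{1/2}\Big(\sum_{\rm cells}\sup|\nabla F_{\rm low}|^2\Big)^{1/2}\lesssim\sqrt D\,\delta^{-2}E.\tag{7}$$

We claim that $U_k=U_{F_k}$ satisfies
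$$\|U_k\|_2\lesssim\delta_k^{-5/2}E,\qquad\|U_k\|_1\lesssim\|f\|_V+1+E.\tag{8}$$
The first bound follows from (2). For the second, write $f-g$ on the disc as an affine function plus neurons with offsets in $[-1,1]$. The affine coefficients are $O(\|f\|_V+1+E)$, and $\chi$ times an affine function is smooth. It therefore suffices to treat one neuron.

After a rigid motion, that neuron is $(y_1)_+$. The Fourier transform $m$ of $\chi(y)(y_1)_+$ satisfies
$$|\partial_1^i\partial_2^jm(s)|\lesssim(1+|s_1|)^{-2-i}(1+|s_2|)^{-10}.$$
Let $\nu=(\cos\phi,\sin\phi)$ and $|\tau|\asymp1/\delta_k$. It follows that
$$|\partial_\tau^im(\tau\nu)|\lesssim\delta_k^{2+i}(1+|\sin\phi|/\delta_k)^{-2}\qquad(i\le2).$$
The neuron thus contributes $O(\delta_k^{-1}(1+|\sin\phi|/\delta_k)^{-2})$ to $\|U_k(\nu,\cdot)\|_1$. Integrating in $\phi$ proves (8).

**Step 3: fine scales.** Choose a real Schwartz function $\varphi$ with $\hat\varphi(\tau)=-2/\tau^2$ on the rescaled frequency annulus. By (2), $\ell(F_k)=\langle U_k,G_k\rangle$, where
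$$G_k(\nu,b)=\ell\big(y\mapsto\delta_k\varphi((\nu\cdot y-b)/\delta_k)\big).$$
This field does not depend on $f$. It is a sum of independent centered terms, the $j$-th of which is at most
$$Cr_j^{-1}\min(1,\delta_k/r_j)\,(J(x_j)+J(x_j')),\qquad J(x)=(1+|\nu\cdot x-b|/\delta_k)^{-2}.$$
The variance of the sum is $O(D\delta_k(1+|b|)^{-2})$. The square of each term is $O(\delta_kr_j^{-3})=O(D\delta_k)$, because $\beta\le1/6$. Rosenthal's inequality gives
$$\mathbb E|G_k|^{26}\lesssim(D\delta_k)^{13}(1+|b|)^{-2}.$$
Set $H_k=2^{k/4}\sqrt{D\delta_k}$. Then $\mathbb E\|G_k\mathbf 1_{|G_k|>H_k}\|_2\lesssim2^{-3k}\sqrt{D\delta_k}$, and
$$|\ell(F_k)|\le H_k\|U_k\|_1+\|U_k\|_2\,\|G_k\mathbf 1_{|G_k|>H_k}\|_2.$$
Insert (8), sum over $k$, and apply Markov's inequality once. With probability at least $1-\varepsilon/2$, for all $f$,
$$\sum_k|\ell(F_k)|\lesssim\sqrt D\,\big(\delta^{1/2}(\|f\|_V+1)+\delta^{-2}E\big).$$
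Together with (6) and (7), this proves (1). ∎

**Proof of Corollary 1.** We have $\inf\mathcal L_\lambda\le\lambda R_n$. In both cases, Theorem 1 therefore gives $\|f\|_V\le CAn^{5/4}\sqrt{\log n}$ and $\mathcal L\le n^{-2\beta}$, with $\beta=\min(a/4,1/6)$. Apply (1) with $\delta=n^{-1/2}/\Lambda$. For a large constant $\Lambda$, the first term is at most half of the left side. Hence $\|f-g\|_2\gtrsim\Lambda^{-2}\sqrt{\log n}$. ∎

### B.2 The Gaussian field of close pairs

We now work under Assumption 2. Subtracting $g$ changes costs by $O(1)$, so assume $g=0$. Also assume $\sigma^2=1/2$ and $p\le2$, and let $q$ be the conjugate exponent.

Until the last step the sample size is Poisson with mean $n$. After identifying antipodes, the intensity per unit area is $h^{-2}$, where $h=\sqrt{2\pi/n}$. Expectations of sums over inputs are computed by the Mecke formula [9].

We fix a small $\eta>0$, then a large $M$, and then let $n\to\infty$. Constants may depend on $\eta,M,p$ unless they are called absolute. We write $o_\eta(1)$ for a quantity that tends to zero with $\eta$. Lemmas 1–3 are proved in B.4.

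**Local profiles.** Let $Z$ be a unit Poisson process in $\mathbb R^2$, and let $e=(1,0)$.

- A *primal profile* is a function $F\in C_c^\infty$ that vanishes on $Z\cup\{0\}$ and has $\partial_eF(0)=1$.
- A *dual profile* is a finite sum $\ell(H)=\partial_eH(0)+\sum_{z\in Z\cup\{0\}}c_zH(z)$ that annihilates affine functions.

Put $\ell^\sharp(\nu,b)=\ell(y\mapsto|\nu\cdot y-b|)$. This function is bounded and compactly supported. By (2), $\langle U_F,\ell^\sharp\rangle=1$.

**Lemma 1 (No duality gap).** Almost surely there is $U^*\in L^2(\mathbb S^1\times\mathbb R)$ with $\langle U^*,\ell^\sharp\rangle=1$ for all dual profiles and
$$\inf_F\|U_F\|_2=\|U^*\|_2=1/\inf_\ell\|\ell^\sharp\|_2.$$
Moreover $0<\mathbb E\|U^*\|_2^2<\infty$.

Let $B_M$ be the disc of radius $M$. Call $Z\cap B_M$ *good* if it has at most $M^3$ points, has none within $1/M$ of $0$, and admits profiles supported in $B_M$ with
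$$\|F\|_{C^{10}}\le M,\qquad\sum|c_z|\le M,\qquad\|U_F\|_2\|\ell^\sharp\|_2\le1+\eta^2.$$
Select such profiles measurably. Choose $M$ so large that the bad event has probability at most $\eta^3$ and contributes at most $\eta^2$ to $\mathbb E\|U^*\|_2^2$. For a good configuration put $V=\ell^\sharp/\|\ell^\sharp\|_2^2$. Both $U_F-V$ and $U^*-V$ are orthogonal to $V$, so
$$\|U^*-V\|_2\le\|U_F-V\|_2\le2\eta\|V\|_2.\tag{9}$$

**Candidates.** Order the inputs by independent uniform marks. For a pair $(x_j,x_j')$ in this order, use the chart at $x_j$, scaled by $1/h$ and rotated so that $x_j'$ sits at $t_je$. The pair is a *candidate* if $h^{1/2-\eta}\le t_j\le h^\eta$ and the other inputs in $B_M$ form a good configuration. We attach two functions to it.

First, $u_j$ is the density of the lift of $F(\cdot/h)$, normalized so that $Tu_j(x_j')=1$. Thus $Tu_j$ vanishes at every other input.

Second, obtain $\ell_j$ from $\ell$ by replacing $\partial_eH(0)$ with $(H(t_je)-H(0))/t_j$. It still annihilates affine functions. For an even function $H$ on the sphere, let $\ell_j[H]$ be $\ell_j$ applied to $H(x')/|x_j\cdot x'|$ in the scaled chart. Put
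$$Y_j(w)=a_j\,\ell_j\big[x'\mapsto|w\cdot x'|\big]=\frac{a_jh\,\ell_j^\sharp(\nu,b/h)}{\sqrt{1+b^2}},\qquad a_j=\frac{4\pi}{t_jh^3\|\ell^\sharp\|_2^2}.$$
Uniformly over candidates, $F(t_je)=t_j(1+o(1))$ and $\|\ell_j^\sharp-\ell^\sharp\|_2=o(1)$. Hence (4) and (9) give
$$\|Y_j\|_2^2=(1+o(1))\frac{a_j}{t_j},\qquad\|u_j-Y_j\|_2\le3\eta\|Y_j\|_2,\qquad|Y_j(w)|\le\frac C{t_jh^2}\mathbf 1_{|w\cdot x_j|\le Mh}.\tag{10}$$

Let $S^2=\mathbb E\sum_j\|Y_j\|_2^2$, summed over candidates. The construction is rotation equivariant, so $S^2=\mathbb E\sum_jY_j(w)^2$ for every $w$. Pairs at scaled distance $t$ have intensity $(1+o(1))\pi nt\,dt$. Therefore
$$S^2=(\gamma+o(1))\,h^{-5}\log n,\tag{11}$$
where $\gamma=\gamma(\eta,M)$ lies between two positive absolute constants. Put
$$\omega_j=t_j^{-2}h^{-4}/S^2\le h^{2\eta},\qquad\mathbf 1_j(w)=\mathbf 1_{|w\cdot x_j|\le2Mh}.$$

**Smoothing.** Let $\rho_\delta(x\cdot x')$ be the lift at $x$ of a fixed nonnegative radial bump scaled to radius $\delta$. Normalize it by $\int\rho_\delta(x\cdot x')|x\cdot x'|\,dx'=1$, and let $P_\delta$ be convolution with it. Its mass is $1+O(\delta^2)$. By symmetry, it reproduces $w\mapsto|w\cdot x|$ wherever $|w\cdot x|>\delta$. By (4), $P_\delta=TK_\delta$, where $K_\delta$ is convolution with a kernel satisfying $|k_\delta(t)|\lesssim(\delta+|t|)^{-4}$.

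On harmonics of even degree $m$, the eigenvalue of $T$ has modulus $\asymp(1+m)^{-5/2}$ [1, Appendix D]. The eigenvalue of $P_\delta$ is $O((1+\delta m)^{-4})$ by smoothness, and is at least $1/2$ when $\delta m\le c$. Thus, with absolute constants,
$$\|\delta^{5/2}K_\delta\|_{2\to2}\lesssim1,\quad\text{and its eigenvalue has modulus}\gtrsim(\delta m)^{5/2}\text{ for even }m\le c/\delta.\tag{12}$$

**Active pairs.** Let $\mathcal G$ be the event that, for all $w,w'$ and all $h^{1+\eta/2}\le\delta\le h$, the sums over candidates satisfy:

- (a) $\sum_jY_j(w)^2\le(1+\eta)^2S^2$;
- (b) $\sum_j\omega_j\mathbf 1_j(w)\mathbf 1_j(w')\le C\big(\frac h{h+d(w,w')}+h^\eta\big)$;
- (c) $\sum_j((I-P_\delta)Y_j)(w)^2\le C(\delta/h)S^2$.

Give candidate $j$ the radius $\varrho_j=h^{1+\eta/4}/t_j\gg h$. Call it *isolated* if no other candidate $i$ with $\varrho_i\ge\varrho_j$ lies within distance $2\varrho_i$. The balls $B(x_j,\varrho_j)$ of isolated candidates are disjoint.

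On $\mathcal G$, call the isolated candidates *active*. Off $\mathcal G$, no pair is active. Define
$$Y=\sum_{j\ \rm active}\zeta_jY_j,\qquad\zeta_j=\xi_j'-\xi_j.$$
Given the inputs, the $\zeta_j$ are independent standard Gaussians.

**Lemma 2 (Gaussian statistics).** For a suitable $C$, we have $\mathbb P(\mathcal G)\to1$ and $\mathbb E|\sum_{\rm active}Y_j(w)^2-S^2|=o(S^2)$.

Fix $a>0$, and let $H:\mathbb R^2\to\mathbb R$ have at most quadratic growth and be continuous off the axes. The average of $H(Y(w)/S,Y(w')/S)$ over pairs at angle $ah$ converges in probability to the expectation of $H$ at two standard Gaussians with correlation $r(a)+o_\eta(1)$. The function $r$ does not depend on $\eta$, tends to $1$ at $0$, and tends to $0$ at infinity.

**Lemma 3 (Nonlinear terms are spread out).** Condition on the inputs. For active $j$, let $W_j$ be even functions with $|W_j|\le A\sqrt{\omega_j}\,\mathbf 1_j$ and $\sum_jW_j^2\le1$, and put $W=\sum_j\zeta_jW_j$. Let $\Phi$ be odd, smooth and bounded, with bounded derivatives. For a standard Gaussian $\zeta$, put
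$$\Phi_w(y)=\mathbb E\,\Phi\Big(y+\zeta\sqrt{1-\textstyle\sum_jW_j(w)^2}\Big),\qquad\kappa=\mathbb E\Phi'(\zeta),\qquad B=\sup_{0\le s\le1}\|\Phi''(s\zeta)\|_{2q}.$$
Then $\Phi_w(W(w))=\kappa W(w)+E(w)+N(w)$, where for $h^{1+\eta/2}\le\delta\le h$, every $x$ and any fixed $q\ge2$,
$$\mathbb E\big(\|E\|_2+\|P_\delta E\|_\infty\big)\le CA\|\Phi''\|_\infty h^{\eta/2},\qquad\big(\mathbb E|K_\delta N(x)|^q\big)^{1/q}\le CA^2B\,(h/\delta)^4h^{-5/2}.$$

Since $\langle\mu,P_\delta N\rangle=\langle T\mu,K_\delta N\rangle$, every measure $\mu$ satisfies
$$\kappa\,|\langle\mu,P_\delta W\rangle|\le\big((1+o(1))\|\Phi\|_\infty+\|P_\delta E\|_\infty\big)\|\mu\|+\|K_\delta N\|_q\|T\mu\|_p.\tag{13}$$

### B.3 Proof of Theorem 3

Put $\kappa_*=\sqrt{2/\pi}$. Fix an odd, smooth, nondecreasing $\Phi_0$ that equals the sign function outside $[-\eta,\eta]$. Its coefficient satisfies $\kappa_*-\eta\le\kappa\le\kappa_*$.

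**Step 1: interpolants with small error are expensive.** We show that, for some $c>0$, with probability at least $1-\eta-o(1)$,
$$\|\mu\|\ge(\kappa_*-5\eta)S\quad\text{for every interpolant }f=T\mu+v\cdot x\text{ with }\|f\|_p\le c\sqrt{\log n}.\tag{14}$$

Taking even and odd parts gives $\|T\mu\|_p\le\|f\|_p$ and $|v|\lesssim\|f\|_p$. Since $T\mu(x_i)=\xi_i-v\cdot x_i$,
$$\langle\mu,Y\rangle=\sum_j\zeta_ja_j\big(\zeta_j/t_j+e_j-v\cdot z_j\big).$$
Here $e_j$ is a combination of labels with bounded total coefficient, and $z_j$ depends only on the inputs, with $|z_j|\le C/t_j$.

By (10) and Lemma 2, the weights $a_j/t_j$ sum to $(1+o_P(1))S^2$, and each is $O(hS^2)$. The three parts of the sum are therefore $(1+o_P(1))S^2$, $O_P(h^\eta S^2)$ and $|v|\,O_P(h^{1/2}S^2)$. Uniformly over the interpolants in (14),
$$\langle\mu,Y\rangle=(1+o_P(1))S^2.\tag{15}$$

To bound the same pairing from above, fix a large $\Lambda$. Put $\delta_k=100^{-k}h/\Lambda$ and $k_*=\lceil\log\log n\rceil$. Define $Y^{(0)}=Y$ and $Y^{(k+1)}=(I-P_{\delta_k})Y^{(k)}$, so that
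$$Y=P_{\delta_0}Y+\sum_{k=1}^{k_*}P_{\delta_k}Y^{(k)}+Y^{(k_*+1)}.$$
For the first term, apply (13) with $W=Y/((1+\eta)S)$ and $\Phi_0$.

The operators $I-P_\delta$ commute and have total mass at most $3$. By (c), for $k\ge1$ the conditional standard deviation of $Y^{(k)}$ is everywhere at most
$$s_k=C\Lambda^{-1/2}(0.3)^kS.$$
Lemma 3 applies to $Y^{(k)}/s_k$ with $A=C\Lambda^{1/2}10^k$. Use a nondecreasing $\Phi$ that is the identity on $[-2^k,2^k]$, with $|\Phi|\le2^{k+1}$ and $|\Phi''|\le C$. Then $\kappa\ge1/2$ and $B\le Ce^{-4^k/(4q)}$. This decay dominates all factors exponential in $k$, and $\sum_k2^ks_k\le C\Lambda^{-1/2}S$. Both $A$ and $h/\delta_k$ are at most powers of $\log n$, so the terms involving $E$ total $o_P(S)\|\mu\|$.

The last field is Gaussian, and its coefficients have Lipschitz constants polynomial in $n$. A union bound on a net gives $\|Y^{(k_*+1)}\|_\infty=O_P(s_{k_*}\sqrt{\log n})=o_P(S)$. Altogether,
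$$\frac{\langle\mu,Y\rangle}S\le\Big(\frac{1+\eta}{\kappa_*-\eta}+C\Lambda^{-1/2}+o_P(1)\Big)\|\mu\|+O_P(h^{-5/2})\|f\|_p.$$
Choose $\Lambda$ with $C\Lambda^{-1/2}\le\eta$. By (11), we can then choose $c$ so that the last term is at most $\eta S$ with probability at least $1-\eta$. Comparing with (15) proves (14).**Step 2: an interpolant close to $Y$.** We construct an interpolant $Tu$ such that, with probability at least $1-C\eta^{1/4}-o(1)$ and with $C$ absolute,
$$\|u-Y\|_1\le\eta^{1/4}S.\tag{16}$$
We estimate expectations on $\mathcal G$, using that the labels are independent and centered.

Start with $\sum_{\rm active}\zeta_ju_j$. By (10), its expected $L^1$ distance from $Y$ is at most $3\eta S$. Each active pair still needs the value $\xi_j$ at both points. Add $\xi_j$ times a bump of radius $h/(2M)$ that equals $1$ at both. There are $O(nh^{2\eta})$ such bumps in expectation, so their total density has expected norm $o(S)$ by (3).

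Fit the remaining inputs in three groups, according to $t=r_{i1}/h$.

- If $t<h^{1/2}$, use a bump of radius $r_{i1}$ and size $O(1)$. By (3), the expected total $L^1$ norm is $O(nh^{-1/2})=o(S)$.
- If $t\in[h^{1/2},h^{1/2-\eta}]\cup[h^\eta,1]$, use $\psi_i$ from A.2. By (5), the expected squared $L^2$ norm is at most $(C\eta+o(1))S^2$.
- Otherwise also use $\psi_i$. A pair at a given distance in this range is bad or not isolated with probability at most $\eta^3+o(1)$; see the proof of Lemma 2. The inverse scaled distance to a third input has an absolutely bounded moment of order $3/2$. Hölder's inequality again bounds the expected squared norm by $(C\eta+o(1))S^2$.

The last two constants $C$ are absolute. Thus $\mathbb E[\mathbf 1_{\mathcal G}\|u-Y\|_1]\le C\sqrt\eta\,S$, and (16) follows from Markov's inequality.

**Step 3: empty regions lower the cost.** Let $N$ be given by Lemma 3 for $Y/((1+\eta)S)$ and $\Phi_0$. Put $N^\circ=\operatorname{sign}Y-\kappa_*Y/S$. Lemmas 2 and 3 give
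$$\|N-N^\circ\|_2\le o_\eta(1)+o_P(1),\qquad\|N^\circ\|_2^2\to1-2/\pi,\qquad\|Y\|_1/S\to\kappa_*,$$
with limits in probability.

Let $q_m$ be the squared norm of the degree-$m$ component of $N^\circ$, and let $L_m$ be the Legendre polynomial. The average of $N^\circ(w)N^\circ(w')$ at angle $ah$ equals $\sum_mq_mL_m(\cos ah)$. By Lemma 2, its limit is
$$\tfrac2\pi\big(\arcsin r(a)-r(a)\big)+o_\eta(1).$$
Since $1-2/\pi>0.3$, there are absolute constants $a_1<a_2$ such that, for small $\eta$ and with probability $1-o(1)$,
$$\sum_mq_m\big(L_m(\cos a_1h)-L_m(\cos a_2h)\big)\ge0.3.$$
We use the classical bounds $|1-L_m(\cos\alpha)|\le m^2\alpha^2$ and $|L_m(\cos\alpha)|\le(m\sin\alpha)^{-1/2}$. They show that the difference in parentheses is at most $0.1$ outside a band $c\le mh\le C$ with absolute endpoints. This band therefore carries mass at least $0.1$.

Choose $\delta$ to be a sufficiently small absolute multiple of $h$, and put $\Psi=\delta^{5/2}K_\delta N$. By (12), for small $\eta$ we have $\|\Psi\|_2^2\ge c_1$ with probability $1-o(1)$, where $c_1>0$ is absolute.

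Let $O$ be the set of $z$ for which $B(z,\delta)$ contains no input. Each point lies in $O$ with probability $p_0\ge e^{-\pi}$. We claim that
$$\|\mathbf 1_O\Psi\|_2^2=p_0\|\Psi\|_2^2+o_P(1).\tag{17}$$
Fix $z,z'$ with disjoint balls, and recompute $\Psi$ after deleting the inputs in both balls. The result is independent of $\mathbf 1_O(z)$ and $\mathbf 1_O(z')$, which are independent of each other. It equals $\Psi$ unless a pair at distance $O(h^{1+\eta})$ lies within $2Mh$ of $z$ or $z'$, an event of probability $o(1)$. Both versions have bounded eighth moments by Lemma 3. Hence
$$\mathbb E\big[(\mathbf 1_O(z)-p_0)(\mathbf 1_O(z')-p_0)\Psi(z)^2\Psi(z')^2\big]=o(1).$$
Integrating in $z$ and $z'$ proves (17).

Now define $\tilde u=\delta^{5/2}K_\delta(\mathbf 1_O\Psi)$. The function $T\tilde u=\delta^{5/2}P_\delta(\mathbf 1_O\Psi)$ vanishes at every input. Since $Y$ is a combination of the functions $|w\cdot x_i|$, this implies $\langle Y,\tilde u\rangle=0$. For small $\eta$, with probability $1-o(1)$,
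$$\|\tilde u\|_2\le C,\qquad\langle\operatorname{sign}Y,\tilde u\rangle=\langle N^\circ,\tilde u\rangle\ge\|\mathbf 1_O\Psi\|_2^2-o_\eta(1)\ge c_2,$$
where $C$ and $c_2>0$ are absolute.

Apply the inequality $|a-b|\le|a|-b\operatorname{sign}a+2|b|\mathbf 1_{|a|\le|b|}$ with $a=Y/S$ and $b=s\tilde u$, for fixed $0<s<1$. The exceptional set lies in $\{|Y|\le\sqrt s\,S\}\cup\{|\tilde u|\ge s^{-1/2}\}$, which has measure $O(\sqrt s)+o_P(1)$. Therefore
$$\|Y/S-s\tilde u\|_1\le\kappa_*-c_2s+Cs^{5/4}+o_P(1).$$
Fix a small absolute $s$, and then take $\eta$ small. By (16), the interpolant $T(u-sS\tilde u)$ shows that
$$R_n/2\le(\kappa_*-c_0)S\tag{18}$$
with probability at least $1-C\eta^{1/4}-o(1)$, where $c_0>0$ is absolute.

**Step 4: fixed sample size.** With probability $1-o(1)$, the original sample lies between two nested Poisson samples of mean sizes $(1\pm\eta)n$. Apply (18) to the larger one; removing inputs cannot raise the minimum cost. Apply (14) to the smaller one. By (11), the two values of $S$ differ by a factor $1+O(\eta)$.

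Set $c_*=c_0/2$, and choose $\eta$ small in terms of $c_0$ and $\varepsilon$. Then an interpolant of cost at most $(1+c_*)R_n+O(1)$ violates the norm bound in (14). Its $L^p$ norm must therefore exceed $c\sqrt{\log n}$. ∎

### B.4 Supplementary lemmas

**Proof of Lemma 1.** Primal and dual profiles exist almost surely. Let $V^*$ be the element of least norm in the closure of the affine space $\{\ell^\sharp\}$. It is nonzero because $\langle U_F,V^*\rangle=1$. Put $U^*=V^*/\|V^*\|_2^2$. Then $\langle U^*,\ell^\sharp\rangle=1$ and $\|U^*\|_2\le\|U_F\|_2$ for all profiles.

Let $r=\min(1,\operatorname{dist}(0,Z))$. A bump of radius $r$ and size $O(r)$ is a primal profile. Hence $\|U^*\|_2^2\lesssim1/r$, which is integrable.

It remains to approximate $U^*$ by primal profiles. By (2), the map $F\mapsto U_F$ extends to an isomorphism from $\dot H^{5/2}$, taken modulo affine functions, onto the even functions in $L^2(\mathbb S^1\times\mathbb R)$. Let $F^*$ correspond to $U^*$. Then $\nabla^2F^*\in\dot H^{1/2}\subset L^4$, so $\nabla F^*$ is Hölder continuous of order $1/2$. All dual profiles take the value $1$ on $F^*$. Thus $F^*$ agrees with an affine function on $Z\cup\{0\}$. After subtracting that function, $F^*$ vanishes there and $\partial_eF^*(0)=1$.

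Almost surely, for large $L$, every disc of radius $\log L$ centered in $B_{3L}$ meets $Z$. Around any point of $B_{2L}$, choose three points of $Z$ near the vertices of an equilateral triangle of side $10\log L$. Taylor expansion at these zeros gives $|F^*|+|\nabla F^*|\lesssim(\log L)^{3/2}$ on $B_{2L}$.

Let $\chi_L$ be a smooth cutoff at scale $L$. The difference $\nabla^2(\chi_LF^*)-\chi_L\nabla^2F^*$ has $L^2$ norm $O((\log L)^{3/2})$, and its gradient has $L^2$ norm $O(L^{-1/2})$. By interpolation it tends to zero in $\dot H^{1/2}$. Multiplication by $\chi_L$ converges strongly to the identity on $\dot H^{1/2}(\mathbb R^2)$. Hence $\chi_LF^*\to F^*$ in $\dot H^{5/2}$.

Finally, mollify $\chi_LF^*$. The mollifications converge in $H^{5/2}$ and in $C^1$. Only finitely many constraints are disturbed, and fixed smooth functions with vanishing coefficients restore them. ∎

**Proof of Lemma 2.** After dividing (a) and (c) by $S^2$, each summand in (a)–(c) is $O(h^{2\eta})$. It depends only on the inputs within $Mh$ of its pair. Partition the projective plane into cells of diameter and inradius comparable to $Mh$. By goodness, each cell contains a bounded number of candidates. The cells can be colored with boundedly many colors so that contributions of one color are independent. By Bernstein's inequality, a sum with mean $m$ deviates from $m$ by at most
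$$C\big(\sqrt{mh^{2\eta}\log n}+h^{2\eta}\log n\big),$$
except with probability an arbitrarily high power of $1/n$.

We have $\mathbb E\sum_j\omega_j\lesssim1/h$. By rotation invariance, the means are as follows.

- In (a), the mean is $1$.
- In (b), it is $O(h/(h+d))$, because two strips of width $O(h)$ at angle $d$ meet in area $O(h^2/(h+d))$.
- In (c), it is $O(\delta/h)$, because $(I-P_\delta)Y_j$ is supported on boundedly many strips of width $O(\delta)$.

A union bound over polynomial-size nets gives $\mathbb P(\mathcal G)\to1$. For this we use Lipschitz continuity in (a), and slightly wider strips in (b) and (c).

Distinct candidates share no input. Given one pair, the expected number of other pairs that could prevent its isolation is at most
$$Cn\int(h^{1+\eta/4}/t)^2\,t\,dt\lesssim h^{\eta/2}\log n=o(1),$$
where $t$ runs over the candidate range. Discarded candidates therefore carry expected variance $o(S^2)$. This proves the first assertion.

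The same argument shows that the conditional covariance of $Y(w)/S$ and $Y(w')/S$ concentrates. Moving $w$ by an angle $ah$ in direction $\phi$ changes $b/h$ by $a\cos\phi+o(1)$ and changes $\nu$ by $o(1)$. By rotation invariance and (9), the limiting covariance is $r(a)+o_\eta(1)$, where
$$r(a)=\frac1{2\pi}\int_0^{2\pi}\frac{\mathbb E\langle U^*,U^*(\cdot,\cdot+a\cos\phi)\rangle}{\mathbb E\|U^*\|_2^2}\,d\phi.$$
Translations are continuous in $L^2$ and tend weakly to zero at infinity. This gives the two limits of $r$.

By (b), the cross-covariances for two independently chosen pairs $(w,w')$ tend to zero in probability. The field is conditionally Gaussian with bounded variance. Hence the mean of the stated average converges, and its variance tends to zero. ∎

**Proof of Lemma 3.** We use the Hoeffding decomposition [5]. Let $g_j(\zeta_j)=\mathbb E[\Phi_w(W(w))\mid\zeta_j]$, and define
$$E=\sum_j\big(g_j(\zeta_j)-\kappa W_j\zeta_j\big),\qquad N=\Phi_w(W)-\sum_jg_j(\zeta_j).$$
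The function $g_j$ is odd and satisfies $|g_j''|\le\|\Phi''\|_\infty W_j^2$. The added Gaussian makes the total variance equal to one, so $\mathbb Eg_j'(\zeta_j)=\kappa W_j$. Each summand of $E$ is therefore centered and is $O(\|\Phi''\|_\infty W_j^2(1+\zeta_j^2))$.

For martingale differences and $m\ge2$, Burkholder's inequality [2] and Minkowski's inequality give
$$\Big\|\sum_jd_j\Big\|_m^2\le C_m\sum_j\|d_j\|_m^2.\tag{19}$$
Thus $(\mathbb E|E(w)|^m)^{1/m}\le C_m\|\Phi''\|_\infty Ah^\eta$. Also $\|P_\delta E\|_\infty\lesssim\delta^{-2/m}\|E\|_m$. A large fixed $m$ gives the first bound.

For the second bound, fix $x$ and put $H=\int k_\delta(w\cdot x)\Phi_w(W(w))\,dw$. Let $D_j$ be the identity minus expectation over $\zeta_j$. Since $\mathbb EH=0$,
$$K_\delta N(x)=\sum_j\sum_{i<j}\mathbb E[D_iD_jH\mid\zeta_1,\dots,\zeta_i,\zeta_j].$$
The inner and outer sums are both martingale sums. Applying (19) twice gives
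$$\big(\mathbb E|K_\delta N(x)|^q\big)^{2/q}\lesssim\sum_{i<j}\big(\mathbb E|D_iD_jH|^q\big)^{2/q}.$$
Write $D_iD_j$ as an averaged second difference with independent copies of $\zeta_i,\zeta_j$. In the integral formula for this difference, $\Phi''$ is evaluated at centered Gaussians of variance at most one. With $J(w)=(1+|w\cdot x|/h)^{-4}$, Hölder's inequality yields
$$\big(\mathbb E|D_iD_jH|^q\big)^{1/q}\lesssim A^2B\,\delta^{-4}\sqrt{\omega_i\omega_j}\int\mathbf 1_i\mathbf 1_jJ.$$
It remains to show that
$$\sum_{i\ne j}\omega_i\omega_j\Big(\int\mathbf 1_i\mathbf 1_jJ\Big)^2\lesssim h^3.\tag{20}$$

At most one active index $j_0$ has $x\in B(x_{j_0},\varrho_{j_0})$. Let $\Gamma(w,w')$ be the sum in (b) restricted to active pairs, and let $\Gamma'$ omit $j_0$. The left side of (20) is at most $2\iint\Gamma\Gamma'J(w)J(w')$. With $\alpha=h/(h+d(w,w'))$, property (b) gives
$$\Gamma\Gamma'\lesssim\alpha^2+h^\eta\alpha+h^\eta\Gamma'.$$
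A ball of radius $r\ge h$ has $J$-mass $O(rh)$. Summing over dyadic radii, the first two terms contribute $O(h^3)$ and $O(h^{3+\eta}\log n)$.

For the third term, $\int\mathbf 1_jJ\lesssim h^2/(h+d(x,x_j))$ and $\omega_j\lesssim h^{-1-\eta/2}\varrho_j^2$. The balls $B(x_j,\varrho_j)$ are disjoint, and for $j\ne j_0$ each lies within distance $2d(x,x_j)$ of $x$. This term therefore contributes at most
$$Ch^{4+\eta}\sum_{j\ne j_0}\frac{\omega_j}{(h+d(x,x_j))^2}\lesssim h^{3+\eta/2}\int\frac{dz}{(h+d(x,z))^2}\lesssim h^{3+\eta/2}\log n.$$
This proves (20). ∎

## References

1. F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 2017.
2. D. Burkholder. Martingale transforms. *Ann. Math. Statist.*, 1966.
3. S. Buchholz. Kernel interpolation in Sobolev spaces is not consistent in low dimensions. *COLT*, 2022.
4. N. Chatterji and P. Long. Foolish crowds support benign overfitting. *JMLR*, 2022.
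5. W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.*, 1948.
6. N. Joshi, G. Vardi and N. Srebro. Noisy interpolation learning with shallow univariate ReLU networks. arXiv:2307.15396.
7. K. Karhadkar, A. Sietsema, D. Needell and G. Montúfar. Harmful overfitting in Sobolev spaces. arXiv:2602.00825.
8. G. Kornowski, G. Yehudai and O. Shamir. From tempered to benign overfitting in ReLU neural networks. arXiv:2305.15141.
9. G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.
10. N. Mallinar, J. Simon, A. Abedsoltan, P. Pandit, M. Belkin and P. Nakkiran. Benign, tempered, or catastrophic: a taxonomy of overfitting. *NeurIPS*, 2022.
11. T. Mao, J. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
12. G. Ongie, R. Willett, D. Soudry and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.
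13. A. Rakhlin and X. Zhai. Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. *COLT*, 2019.
14. R. Rietz. A proof of the Grothendieck inequality. *Israel J. Math.*, 1974.
15. Y. Wang, I. Kevrekidis and M. Belkin. A theoretical analysis of generalization dynamics in neural networks under gradient descent with weight decay. arXiv:2609.07755.
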